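# NEGATIVE DRAG IN A STRAIGHT PIPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the drag on an obstacle held in Stokes flow through a straight pipe with no-slip walls is positive, or at least bounded below. In three dimensions it is neither. For every pipe with smooth simply connected cross-section, consider obstacles of a given feasible volume that keep a distance $h$ from the wall and a fixed distance from the ends. The infimum of their drag is of exact order $-1/h$ as $h\to0$. This order is attained by smooth bodies that are diffeomorphic to a ball and have uniformly bounded area. If free to slide along the axis, these bodies move upstream. In contrast, with Poiseuille data at both ends, every connected planar obstacle has positive drag, and in a circular pipe every connected body of revolution containing a segment of the axis slides faster than the mean flow. The planar result persists for a sufficiently distant traction-free outlet.

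**Keywords and phrases.** Shape optimization, Stokes flow, drag, adjoint equation, branching.

**Mathematics Subject Classification.** 49Q10, 76D07, 76D55.

## 1. Drag minimization between no-slip walls

We consider a rigid obstacle at rest in a slow viscous flow through the pipe $D=(-L,L)\times\omega\subset\mathbb R^d$. Here $\omega=(-1,1)$ if $d=2$, and $\omega$ is a bounded, smooth, simply connected domain if $d=3$. We write $\mathbf x=(x,x')$ and denote the inlet $\{x=-L\}$, the outlet $\{x=L\}$ and the wall by $\Gamma_{\rm in}$, $\Gamma_{\rm out}$ and $\Gamma_w$. The incoming flow is $\mathbf u_0=\phi(x')\mathbf e_1$, where $\phi\in C^\infty(\overline\omega)$ vanishes on $\partial\omega$ and $\int_\omega\phi>0$.

An *obstacle* is a compact set $K\subset D$ which is the closure of a Lipschitz open set and has connected complement. With unit viscosity and $\mathbf T=2e(\mathbf u)-p\mathbf I$, where $e(\mathbf u)$ is the symmetric gradient, the state equation is
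$$
\operatorname{div}\mathbf T=0,\quad \operatorname{div}\mathbf u=0\ \text{ in }D\setminus K,\qquad \mathbf u=\mathbf 0\ \text{ on }\partial K,\qquad \mathbf u=\mathbf u_0\ \text{ on }\Gamma_d. \tag{1.1}
$$
We allow two outlet conditions:

- (TF) *traction-free:* $\Gamma_d=\Gamma_{\rm in}\cup\Gamma_w$, and $\mathbf T\boldsymbol\nu=\mathbf 0$ on $\Gamma_{\rm out}$;
- (PV) *prescribed velocity:* $\Gamma_d=\partial D$.

The normal $\boldsymbol\nu$ points out of the fluid, and the drag is
$$
F(K):=-\int_{\partial K}(\mathbf T\boldsymbol\nu)\cdot\mathbf e_1\,\mathrm dS. \tag{1.2}
$$
The *sliding velocity* $U(K)$ is the number for which the axial force vanishes when the condition on $\partial K$ is changed to $\mathbf u=U(K)\mathbf e_1$.

Morin, Nochetto, Pauletti and Verani [9, Section 5] pose the minimization of (1.2) at fixed volume, with (TF) and $d\ge2$, as a benchmark for their adaptive method. Their planar computations lead to the pointed profile familiar from Pironneau's work [10]. In Pironneau's problem the outer velocity is uniform, so the drag is proportional to the dissipated energy. This is no longer true when the wall is at rest. We therefore ask: *is $F$ positive, and is it even bounded below?*

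**Main results.** Fix $0<L'<L$ and a volume $0<V<2L'|\omega|$. Let $y:=\operatorname{dist}(x',\partial\omega)$, and let $\mathcal U_h$ be the set of obstacles of volume $V$ contained in
$$
D_h:=\{|x|<L',\ y>h\}.
$$

**Theorem 1.1** (negative drag)**.** *Let $d=3$ and assume (TF) or (PV). There are $c,C,h_0>0$, depending on $D,\phi,L',V$, such that for $0<h<h_0$:*

(i) *every $K\in\mathcal U_h$ satisfies $F(K)\ge -C/h$;*

(ii) *there is a smooth $K_h\in\mathcal U_h$, diffeomorphic to a closed ball, with*
$$
F(K_h)\le-\frac ch,\qquad U(K_h)\le-c,\qquad |\partial K_h|\le C.
$$

The three-dimensional benchmark thus has infimum $-\infty$, and adding a multiple of the perimeter to $F$ does not change this.

The next two results exclude the phenomenon in the usual reduced settings. Let $\mathbf w$ be the velocity obtained from (1.1) with data $\mathbf e_1$ on $\partial K$ and $\mathbf 0$ on $\Gamma_d$, extended by $\mathbf e_1$ in $K$.

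**Theorem 1.2** (planar obstacles)**.** *Let $d=2$, write $x'=t$, and let $\phi=1-t^2$. Let $K$ be a connected obstacle. Under (PV) there is $t_0\in(-1,1)$ such that*
$$
F(K)=\int_D\Big(1-\frac{t^2+tt_0+t_0^2}3\Big)|\nabla\mathbf w|^2+\frac43w_1^2+\frac23w_2^2\ \ge\ \frac43|K|. \tag{1.3}
$$
*Under (TF) we have $F(K)\ge\frac13|K|$, provided $\operatorname{dist}(K,\Gamma_{\rm out})\ge C_*(1+|K|^{-1})$ with an absolute constant $C_*$.*

**Theorem 1.3** (bodies of revolution)**.** *Let $\omega$ be the unit disc, $\rho=|x'|$ and $\phi=1-\rho^2$, and assume (PV). If $K$ is a connected axisymmetric obstacle whose interior meets the axis, then*
$$
F(K)=\int_D\Big(1-\frac{\rho^2}2\Big)|\operatorname{curl}\mathbf w|^2+2w_1^2. \tag{1.4}
$$
*In particular $F(K)>0$, and $U(K)$ exceeds the mean velocity $1/2$.*

**Mechanism.** The body $K_h$ forces the flow through an orifice of radius of order $h^{1/3}$, which creates a pressure drop of order $1/h$. Just behind the rim, the pressure falls below its downstream value by a large multiple of this drop. A tap at that place is connected, through a branching duct, to about $1/h$ stepped gaps along the wall. The suction draws more fluid forward along the wall than backward, and the reaction pushes the body upstream.

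**Prior work.** For a uniform outer velocity the energy characterization makes the drag nonnegative, and existence theory starts from it; see [1]. Garcke, Hecht, Hinze, Kahle and Lam [5] study the boundary force plus a perimeter term for Navier–Stokes flow. They remark that existence of a minimizer is unclear and pass to a phase field model. Theorem 1.1 gives a negative answer for the Stokes version in a three-dimensional pipe. Sperone [13] proves upper bounds for the forces on a given obstacle in a channel. Francfort, Giacomini and Weady [3] prove existence of planar shapes that optimize the velocity of a force-free body. That centred particles outrun the mean flow is known as the Fåhræus effect and has been computed for special shapes, as in [2]. We know of no earlier result on the sign of (1.2) for arbitrary shapes, nor of an example with negative drag.

Several ingredients are borrowed. The orifice flow is Sampson's [6, 12], and the stepped gap is Rayleigh's bearing [11]. Kumar [7] used two interpenetrating trees of pipes to overcome a planar obstruction in heat transport. Testing a capacitary potential against a weighted copy of itself, as we do in Section 3, is an idea of Maz'ya [8].

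**Outline.** In Section 2 we express the drag through the adjoint velocity and prove Theorem 1.1(i). Section 3 proves Theorems 1.2 and 1.3. We construct the obstacle in Section 4 and estimate its drag in Section 5. Section 6 collects some comments.

## 2. Adjoint formalism

### 2.1. State and adjoint equations

We write $\|\cdot\|_X$ for the $L^2(X)$ norm, omit $X$ when $X=D$, and set
$$
a[\mathbf v,\mathbf v']:=2\int_De(\mathbf v):e(\mathbf v'),\qquad\|\mathbf v\|_a^2:=a[\mathbf v,\mathbf v].
$$
If both fields are divergence-free and one of them vanishes on $\partial D$, then
$$
a[\mathbf v,\mathbf v']=\int_D\nabla\mathbf v:\nabla\mathbf v'=\int_D\operatorname{curl}\mathbf v\cdot\operatorname{curl}\mathbf v'. \tag{2.1}
$$

For measurable $X\Subset D$, let $\mathbb S(X)$ consist of the divergence-free fields in $H^1(D)^d$ that vanish a.e. in $X$. Let $\mathbb V(X)$ be the subspace of fields vanishing on $\Gamma_d$, and put $\mathbb V:=\mathbb V(\emptyset)$. An element of $\mathbb S(X)$ is a *state competitor* if it equals $\mathbf u_0$ on $\Gamma_d$, and an *adjoint competitor* if it equals $\mathbf e_1$ there.

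Suppose that both kinds exist. By Korn's inequality there are unique competitors $\mathbf u_X$ and $\mathbf z_X$ of least energy, and both are $a$-orthogonal to $\mathbb V(X)$. Consequently,
$$
F(X):=a[\mathbf u_X,\mathbf z_X]=a[\tilde{\mathbf u},\mathbf z_X]=a[\mathbf u_X,\tilde{\mathbf z}] \tag{2.2}
$$
for all state competitors $\tilde{\mathbf u}$ and adjoint competitors $\tilde{\mathbf z}$.

For an obstacle $K$, the field $\mathbf u_K$ solves (1.1) and $\mathbf w=\mathbf e_1-\mathbf z_K$. Testing (1.1) with $\mathbf w$ shows that (2.2) agrees with (1.2); compare [9, (5.7)]. In the same way, the axial force in the flow $\mathbf u_K+U\mathbf w$ is $F(K)-U\|\mathbf z_K\|_a^2$. Hence
$$
U(K)=F(K)/\|\mathbf z_K\|_a^2. \tag{2.3}
$$

### 2.2. The divergence equation

We use Bogovskii's theorem [4, Theorem III.3.1]: on a bounded Lipschitz domain, every $f\in L^2$ of mean zero equals $\operatorname{div}\mathbf b$ for some $\mathbf b\in H^1_0$ with $\|\nabla\mathbf b\|_{L^2}\le C\|f\|_{L^2}$. The constant is invariant under similarities.

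Fix $\beta\in C_c^\infty(B(0,1))$ of unit mass in $\mathbb R^3$, and let $\beta_B$ be its rescaled copy of unit mass in a ball $B$. We write $[B,B']$ for the convex hull of two balls.

**Lemma 2.1** (transport between balls)**.** *Let $B=B(\mathbf c,r)$ and $B'=B(\mathbf c',r')$ with $r\le r'$. There is a smooth field $\mathbf b$ supported in $[B,B']$ with*
$$
\operatorname{div}\mathbf b=\beta_B-\beta_{B'},\qquad\|\nabla\mathbf b\|_{\mathbb R^3}\le C\big(1+|\mathbf c-\mathbf c'|/r'\big)\,r^{-3/2}.
$$

*Proof.* Interpolate centres and radii linearly to obtain balls $B_t=B(\mathbf c_t,r_t)$, and set
$$
\mathbf b(\mathbf x)=\int_0^1\beta_{B_t}(\mathbf x)\Big(\dot{\mathbf c}_t+\frac{\dot r_t}{r_t}(\mathbf x-\mathbf c_t)\Big)\mathrm dt.
$$
The integrand has divergence $-\partial_t\beta_{B_t}$, and its gradient has norm at most $C(|\mathbf c-\mathbf c'|+r')r_t^{-5/2}$. Integrate this bound using $r_t\ge\max(r,tr')$. □

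### 2.3. The lower bound

**Lemma 2.2** (wall layer)**.** *For small $h$ there are $\alpha\in[c,C]$ and $\mathbf k\in\mathbb S(D_h)$ with $\mathbf k=\mathbf e_1-\alpha\mathbf u_0$ on $\partial D$ and $\|\mathbf k\|_a^2\le C/h$.*

*Proof.* Let $k_h=(1-y/h)_+$ and define $\alpha$ by $\int_\omega(1-\alpha\phi-k_h)=0$. Take a smooth $\eta(x)$ that vanishes on $[-L',L']$ and equals $1$ at $\pm L$. The field
$$
\big((1-\eta)k_h+\eta(1-\alpha\phi)\big)\mathbf e_1
$$
has the required boundary values and energy. Its divergence $\eta'(1-\alpha\phi-k_h)$ is bounded and has mean zero in each component of $\{L'<|x|<L\}$. Bogovskii's theorem removes it at bounded cost. □

*Proof of Theorem 1.1*(i). The field $\alpha\mathbf u_K+\mathbf k$ is an adjoint competitor. By (2.2),
$$
F(K)=\alpha\|\mathbf u_K\|_a^2+a[\mathbf u_K,\mathbf k]\ge-\frac{\|\mathbf k\|_a^2}{4\alpha}\ge-\frac Ch.\qquad\square
$$

## 3. Positive drag

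### 3.1. Planar obstacles

Every $\mathbf v\in\mathbb V$ equals $(\partial_t\psi,-\partial_x\psi)$ for a unique stream function $\psi\in H^2(D)$ that vanishes with its gradient on $\Gamma_d$. For a polynomial $g(t)$, let $\mathcal M_g\mathbf v\in\mathbb V$ be the field with stream function $g\psi$.

**Lemma 3.1** (weighted identity)**.** *If $\deg g\le2$ and $\mathbf v\in\mathbb V$ vanishes on $\partial D$, then*
$$
a[\mathbf v,\mathcal M_g\mathbf v]=\int_Dg|\nabla\mathbf v|^2-g''(2v_1^2+v_2^2). \tag{3.1}
$$

*Proof.* By (2.1), the left side is
$$
\int_D\nabla^2\psi:\nabla^2(g\psi)=\int_Dg|\nabla^2\psi|^2+g'\,\partial_t|\nabla\psi|^2+g''\psi\,\partial_t^2\psi .
$$
Integrate the last two terms by parts in $t$. □

We use the weights
$$
g_\pm=1\pm t,\qquad g_0=1-\tfrac13(t^2+tt_0+t_0^2)\quad(|t_0|\le1).
$$
They are nonnegative, and (3.1) is at least $c_g\|\mathbf v\|^2$ with $c_{g_0}=2/3$ and $c_{g_\pm}=1/8$. The latter value follows from $\int v^2=\mp2\int g_\pm v\,\partial_tv$ and the Cauchy–Schwarz inequality.

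Since fields in $\mathbb V$ have zero flux, we also have
$$
a[\mathbf u_0,\mathbf v]=\int_D\phi'(\partial_tv_1+\partial_xv_2)=\int_{\Gamma_{\rm out}}\phi'v_2\qquad\forall\,\mathbf v\in\mathbb V. \tag{3.2}
$$
Let $\mathbb V_0\subset\mathbb V(K)$ consist of the fields whose stream function vanishes on $K$.

**Lemma 3.2** (distant outlet)**.** *Assume (TF) and $\Lambda:=\operatorname{dist}(K,\Gamma_{\rm out})\ge4$. If $\mathbf v\in\mathbb V$ is $a$-orthogonal to $\mathbb V_0$ and $g\in\{g_\pm,g_0\}$, then, with an absolute constant $C$,*
$$
a[\mathbf v,\mathcal M_g\mathbf v]\ge(c_g-C/\Lambda)\|\mathbf v\|^2,\qquad|a[\mathbf u_0,\mathbf v]|\le C\Lambda^{-1/2}\|\mathbf v\|.
$$

*Proof.* Choose $b\in(L-\Lambda,L-2)$ so that the slab $X=\{b<x<b+1\}$ satisfies $\|\mathbf v\|_X^2\le C\|\mathbf v\|^2/\Lambda$. Let $\chi(x)$ increase smoothly from $0$ to $1$ across $X$. The field with stream function $\chi^4\psi$ lies in $\mathbb V_0$. Testing with it gives
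$$
\|\chi^2e(\mathbf v)\|\le C\|\psi\|_{H^1(X)}\le C\|\mathbf v\|_X.
$$
The Korn and Poincaré inequalities on unit slabs now yield
$$
\|\psi\|_{H^2(\{x>b+1\})}^2\le C\|\mathbf v\|^2/\Lambda.
$$
The second assertion follows from (3.2). Cutting $\psi$ off between $x=b+1$ and $x=b+2$ changes $a[\mathbf v,\mathcal M_g\mathbf v]$ and $\|\mathbf v\|^2$ by at most $C\|\mathbf v\|^2/\Lambda$. Lemma 3.1 applies to the truncated field and gives the first assertion. □

*Proof of Theorem 1.2.* Since $K$ is connected, the stream function of $\mathbf w$ equals $t-t_0$ on $K$ for a single constant $t_0$. We first show that $|t_0|<1$.

Let $\mathbf v^*\in\mathbb V$ have least energy among the fields whose stream function equals $1$ on $K$. It is $a$-orthogonal to $\mathbb V_0$, which contains $\mathbf w-\mathcal M_{t-t_0}\mathbf v^*$. Moreover $a[\mathbf v^*,\mathbf w]=0$, because $\mathbf v^*\in\mathbb V(K)$. Thus $a[\mathbf v^*,\mathcal M_{t-t_0}\mathbf v^*]=0$, and so
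$$
(1\pm t_0)\|\mathbf v^*\|_a^2=a[\mathbf v^*,\mathcal M_{g_\pm}\mathbf v^*].
$$
The right side is positive, by Lemma 3.1 under (PV) and by Lemma 3.2 under (TF). This proves $|t_0|<1$.

Since $\partial_t\big((t-t_0)g_0\big)=\phi$, the field $\mathbf u_0-\mathcal M_{g_0}\mathbf w$ is a state competitor. By (2.2),
$$
F(K)=a[\mathbf w,\mathcal M_{g_0}\mathbf w]-a[\mathbf u_0,\mathbf w].
$$
Under (PV), (3.1) and (3.2) give (1.3). Under (TF), Lemma 3.2 gives
$$
F(K)\ge(\tfrac23-C/\Lambda)\|\mathbf w\|^2-C\Lambda^{-1/2}\|\mathbf w\|.
$$
Since $\|\mathbf w\|^2\ge|K|$, this is at least $\frac13|K|$ when $C_*$ is large. □

### 3.2. Bodies of revolution

A divergence-free axisymmetric field without swirl has a Stokes stream function $\psi$ that vanishes on the axis:
$$
\mathbf v=\operatorname{curl}\big(\rho^{-2}\psi\,\mathbf e_1\times\mathbf x\big). \tag{3.3}
$$
With $t=\rho^2/2$ we have $v_1=\partial_t\psi$. The azimuthal vorticity is $-\mathcal E\psi/\rho$, where $\mathcal E=\partial_x^2+2t\,\partial_t^2$.

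*Proof of Theorem 1.3.* Let $\mathcal M\mathbf v=(1-t)\mathbf v-\psi\mathbf e_1$ be the field with stream function $(1-t)\psi$. Since $|\nabla\psi|=\rho|\mathbf v|$, the map $\mathcal M$ is bounded on the axisymmetric swirl-free subspace of $\mathbb V$. Smooth compactly supported fields are dense in this subspace, by averaging over $O(2)$.

For such fields, (2.1) and $\mathcal E((1-t)\psi)=(1-t)\mathcal E\psi-4t\,\partial_t\psi$ give
$$
a[\mathbf v,\mathcal M\mathbf v]=\int_D(1-t)|\operatorname{curl}\mathbf v|^2-2\,\partial_t\psi\,\mathcal E\psi=\int_D(1-t)|\operatorname{curl}\mathbf v|^2+2v_1^2.
$$
In the last step we used the volume element $2\pi\,\mathrm dt\,\mathrm dx$ and the identities $\int\psi_t\psi_{xx}=0$ and $\int2t\psi_t\psi_{tt}=-\int\psi_t^2$.

By uniqueness, $\mathbf w$ belongs to this subspace. Its stream function equals $t$ on $K$, because the interior of $K$ is connected and meets the axis. As $\partial_t(t-t^2)=\phi$, the field $\mathbf u_0-\mathcal M\mathbf w$ is a state competitor. Also $a[\mathbf u_0,\mathbf w]=0$, since $\mathbf u_0$ is a Stokes flow in $D$. Hence $F(K)=a[\mathbf w,\mathcal M\mathbf w]$, which is (1.4). Finally $1-t\ge\frac12$, so (2.1) and (2.3) give $U(K)>\frac12$. □

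## 4. Construction of the obstacle

From now on $d=3$ and $\rho=|x'|$. Theorem 1.1 is invariant under translations of $\omega$ and dilations of the pipe. We may therefore assume that:

- $L'>4$, and $\omega$ contains the disc $\{\rho\le6\}$;
- the set $S_0:=\{4<|x|<L',\ y>1,\ \rho>1\}$ has volume larger than $V$;
- $(x,s,y)$ are smooth coordinates on $\{y\le3\}$, where $s\in\mathbb R/\mathbb Z$ is the normalized arclength of the nearest point of $\partial\omega$.

The volume element in these coordinates is $\Pi(1-\kappa y)\,\mathrm dx\,\mathrm ds\,\mathrm dy$, where $\Pi=|\partial\omega|$ and $\kappa(s)$ is the curvature.

We choose four parameters, in this order: $M\ge32$ large, $\delta$ small, $\sigma$ small, and $h$ small. We set
$$
\ell:=Mh,\qquad\varepsilon:=h^{1/3}/\sigma.
$$
It suffices to treat those $h$ for which $\ell$ is a negative power of $2$, because the classes $\mathcal U_h$ are nested. Constants $C$ are independent of all four parameters, whereas $C_\delta$ may depend on $\delta$.

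### 4.1. The orifice

Introduce oblate spheroidal coordinates $\lambda\in\mathbb R$, $0<\zeta\le1$ by $x=\lambda\zeta$ and $\rho^2=(1+\lambda^2)(1-\zeta^2)$. In the region
$$
Y:=\{\zeta>\delta^2\}=\{\rho^2<(1-\delta^4)(1+x^2/\delta^4)\},
$$
Sampson's flow $(\mathbf v,p)$ is given by (3.3) with
$$
\psi=\frac{1-\zeta^3-3\delta^4(1-\zeta)}6,\qquad p=\frac\pi2-\arctan\lambda-\frac{\lambda}{\lambda^2+\zeta^2}. \tag{4.1}
$$
This can be checked directly. We have $\mathcal E\psi=-\zeta(1-\zeta^2)/(\lambda^2+\zeta^2)$, and the Stokes equations read
$$
(1+\lambda^2)\partial_\lambda p=-\partial_\zeta\mathcal E\psi,\qquad(1-\zeta^2)\partial_\zeta p=\partial_\lambda\mathcal E\psi.
$$
The flow is smooth on $\overline Y$ and has positive flux. Its speed
$$
|\mathbf v|=\frac{\zeta^2-\delta^4}{2\sqrt{(1+\lambda^2)(\lambda^2+\zeta^2)}}
$$
vanishes on $\partial Y$.

Let $\mathbf x_0=(\delta^3,\rho_0,0)\in\partial Y$ be the point with $\lambda=\delta$. Since $|\nabla\zeta|^2=(1-\zeta^2)/(\lambda^2+\zeta^2)$, for small $\delta$ we find
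$$
|\nabla\mathbf v(\mathbf x_0)|\le1,\qquad p(\mathbf x_0)\le-\frac1{2\delta}. \tag{4.2}
$$
Thus the suction at $\mathbf x_0$ is large, while the shear there and the total pressure drop $\pi$ stay bounded.

Set $\psi_\varepsilon=\psi(\cdot/\varepsilon)$, $\mathbf v_\varepsilon=\varepsilon^{-2}\mathbf v(\cdot/\varepsilon)$ and $p_\varepsilon=\varepsilon^{-3}p(\cdot/\varepsilon)$. The function $\mu=\varepsilon\lambda(\cdot/\varepsilon)$ solves $\mu^4+(\varepsilon^2-|\mathbf x|^2)\mu^2=\varepsilon^2x^2$, so it tends smoothly to $\pm|\mathbf x|$ away from the origin. At the point $\mathbf x/\varepsilon$ we have $\zeta=x/\mu$ and $1-\zeta^2=\rho^2/(\varepsilon^2+\mu^2)$. Moreover $p=\pi1_{\{x<0\}}+O(|\lambda|^{-3})$. It follows that on $\varepsilon Y\cap\{\frac18\le|\mathbf x|\le\frac12\}$,
$$
\|\rho^{-2}\psi_\varepsilon\|_{C^2}\le C_\delta,\qquad|p_\varepsilon-\pi\varepsilon^{-3}1_{\{x<0\}}|\le C_\delta. \tag{4.3}
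$$
By scaling, $|\nabla\mathbf v|\le C_\delta|\mathbf x|^{-3}$ at infinity, so $\nabla\mathbf v\in L^2(Y)$.

The *main duct* is $N:=D\cap\varepsilon Y\cap\{\rho<1\}$.

### 4.2. The tap

Let $B_0=B(\mathbf x_0,\sigma)$ and $B_\pm=B(\mathbf x_0\pm\delta^3\mathbf e_1,\delta^3/2)$. The *feed duct* and the *tap* are
$$
E:=[\varepsilon B_+,\varepsilon B_0]\cup[\varepsilon B_0,\varepsilon B_-]\cup[\varepsilon B_-,2B_-],\qquad\Sigma:=\overline E\cap\partial N,
$$
where all dilations are about the origin.

For $|\rho-\rho_0|\le2\delta^3$, the surface $\partial Y$ consists of two symmetric graphs over the plane $x=0$, of slope at most $2\delta$. Hence $\overline B_+\subset Y$ and $\overline B_-\cap\overline Y=\emptyset$. Dilations by factors at least $1$ preserve the complement of $\overline Y$, so the closure of the third piece of $E$ misses $\overline N$.

The hulls $[B_0,B_\pm]$ consist of balls with centres $\mathbf x_0\pm t\mathbf e_1$ and radii at most $\sigma+t/2$. These balls miss the sheet $x<0$ of $\partial Y$, and their centres have distance at least $3t/4$ from the other sheet. They can therefore meet $\partial Y$ only if $t\le4\sigma$. Thus
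$$
\Sigma\subset\overline B(\varepsilon\mathbf x_0,7h^{1/3})\cap\{x>0\}. \tag{4.4}
$$

### 4.3. The bearings

For $0\le k<1/\ell$ let $x_k=2+(k+\frac12)\ell$. We define two families of *rings* and a family of *gaps* between them:
$$
R^+:=\bigcup_{k\ge1}\{|x-x_k|<\tfrac\ell{16},\ y<\ell\},\qquad R^-:=\bigcup_{k\ge0}\{\tfrac{3\ell}{16}<x-x_k<\tfrac{13\ell}{16},\ y<\ell\},
$$
$$
G:=\bigcup_{k\ge1}\{\tfrac\ell{16}\le|x-x_k|\le\tfrac{3\ell}{16},\ y<H\}.
$$
The gap height is $H=2h$ on the upstream side $x<x_k$, and $H=h$ on the downstream side.

### 4.4. The trees

We work in the coordinates $(\xi,y)$, with $\xi=(x,s)$. To each dyadic square $Q\subset[2,3]\times[0,1]$ with centre $c_Q$ and side $l\in[\ell,1]$ we assign the *node* $(c_Q,l)$. Nodes with $l=\ell$ are *leaves*. Join each node to that of its parent square by a segment, and continue the top node vertically to a *root* at $y=2$. This gives a graph $Z^+$.

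Put $\bar y=\min(y,1)$, and let $Z^-$ be the image of $Z^+$ under the shear $(\xi,y)\mapsto(\xi+\bar y(\frac14,\frac18),y)$. With $Z_y^\pm$ denoting the sections at height $y$, set
$$
T^\pm:=\{\ell\le y<2,\ \operatorname{dist}_\infty(\xi,Z^\pm_y)<r(\bar y)\},\qquad r(t):=\tfrac1{64}\ell^{1/10}t^{9/10}.
$$

The closures of $T^+$ and $T^-$ are disjoint. Indeed, for $l/2\le y\le l$ the section $Z_y^+$ consists of the points $c_Q+\frac{l-y}2(\pm1,\pm1)$, with $Q$ of side $l$. Each coordinate of a difference of two such points lies in $l\mathbb Z+\{0,\pm(l-y)\}$, and this set has at most one element in $(0,y)$. No difference can therefore be closer than $y/16$ to $(y/4,y/8)$ in both coordinates. Hence $\operatorname{dist}_\infty(Z^+_y,Z^-_y)\ge\bar y/16>2r(\bar y)$ at every height.

The leaves of $T^\pm$ open into $R^\pm$, except that those of $T^+$ with $k=0$ are dead ends.

Finally, fix thin tubular neighbourhoods $W^\pm\subset\{-1<x<4,\ y>\frac32\}$ of two smooth arcs, independent of all parameters:

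- $W^+$ runs within $\{\rho>\frac32\}$ from the root of $T^+$ to the point $2\mathbf e_2$;
- $W^-$ runs within $\{x>\frac12\}$ from the root of $T^-$ to the point $\mathbf e_1\in N$.

We let the arcs leave the roots vertically upward and reach their ends radially inward. We choose the tubes with disjoint closures and with $\overline{W^\pm}\cap\overline{T^\mp}=\emptyset$. For small $\delta$ we have $2B_-\subset W^+$.

### 4.5. The solid

We define
$$
S:=D_h\setminus\overline{N\cup E\cup G\cup R^+\cup R^-\cup T^+\cup T^-\cup W^+\cup W^-}.
$$

**Lemma 4.1** (geometry of $S$)**.** *The open set $S$ is connected and contains $S_0$. Its boundary lies in finitely many compact Lipschitz surfaces of total area at most $C$.*

*Proof.* The inclusion $S_0\subset S$ is clear. The part of $S$ in $\{y>\frac32,\ \rho>1\}$ is a thick-walled cylinder with two thin ducts removed, and it is connected. We join every other point of $S$ to this part.

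A point with $\rho\le1$ can move parallel to $\mathbf e_3$, away from the plane spanned by $\mathbf e_1,\mathbf e_2$. It does not meet $\overline E$, since $E$ is a union of balls centred on that plane.

For $\ell<y\le\frac32$, the four squares belonging to sibling branches either are disjoint or merge into one square. The section of $S$ is thus a cylinder minus disjoint closed squares. It is connected, and it communicates upward through $\{x<0\}$. A point with $y\le\ell$ reaches such a section vertically.

As for the area, there are at most $C/\ell$ rings and gaps, each of area at most $C\ell$. The branches of size $l$ have total area at most $Cl^{-2}\,l\,r(l)\le C(\ell/l)^{1/10}$, which is summable over dyadic $l\ge\ell$. The set $E$ is a union of three convex subsets of $D$. The sets $D_h$, $N$ and $W^\pm$ also have bounded area. □

## 5. Estimate of the drag

We work with the adjoint velocity $\mathbf z:=\mathbf z_S$, for which the wall slides with velocity $\mathbf e_1$ and the bearings act as a pump. The main quantity is the flux that $\mathbf z$ injects through the tap,
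$$
j:=-\int_\Sigma\mathbf z\cdot\mathbf n\,\mathrm dS,
$$
where $\mathbf n$ is the outer normal of $N$. We first bound the drag in terms of $j$ and then compute $j$.

### 5.1. Drag and injected flux

**Lemma 5.1** (competitors)**.** *There are a number $\gamma=\gamma(\delta)>0$ and a field $\mathbf u^*\in\mathbb S(S)$ with*
$$
\mathbf u^*=\mathbf u_0\ \text{ on }\partial D,\qquad\mathbf u^*=\gamma\mathbf v_\varepsilon1_N\ \text{ in }B(0,\tfrac14),\qquad\|\nabla\mathbf u^*\|_{D\setminus B(0,1/8)}\le C_\delta.
$$
*Moreover, $\mathbf z$ is well defined and*
$$
\|\mathbf z\|_{H^1(D)}\le Ch^{-1/2}. \tag{5.1}
$$

*Proof.* Extend $\psi_\varepsilon$ outside $\varepsilon Y$ by its constant boundary value. Let $\psi_*(\rho)$ be smooth, zero near $\rho=0$, and equal to that constant for $\rho\ge\frac18$. Take $\chi\in C_c^\infty(B(0,\frac12))$ with $\chi=1$ on $B(0,\frac14)$.

The stream function $\chi\psi_\varepsilon+(1-\chi)\psi_*$ is constant outside $N$. Choose $\gamma$ so that $\gamma$ times its field (3.3) has flux $\int_\omega\phi$, and let $\mathbf u^*$ be this multiple for $|x|<L'$. In the two end slabs, connect it to $\mathbf u_0$ by a cutoff and Bogovskii's theorem. The bound outside $B(0,\frac18)$ follows from (4.3).

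The field $\alpha\mathbf u^*+\mathbf k$, with $\alpha,\mathbf k$ from Lemma 2.2, is an adjoint competitor. Hence
$$
\|\mathbf z\|_a\le C_\delta\varepsilon^{-3/2}+Ch^{-1/2}=(C_\delta\sigma^{3/2}+C)h^{-1/2}.
$$
For small $\sigma$, Korn's inequality for $\mathbf z-\mathbf e_1$ gives (5.1). □

**Lemma 5.2** (drag estimate)**.** *We have*
$$
F(S)\le\gamma\varepsilon^{-3}\big(C+p(\mathbf x_0)\,j\big)+C_\delta h^{-1/2}. \tag{5.2}
$$

*Proof.* Take $\chi\in C_c^\infty(B(0,\frac14))$ with $\chi=1$ on $B(0,\frac18)$. We use (2.2) with $\tilde{\mathbf u}=\mathbf u^*$ and apply (2.1) to $\mathbf u^*-\mathbf u_0$. Lemma 5.1 then gives
$$
\Big|F(S)-\gamma\int_N\nabla\mathbf v_\varepsilon:\nabla(\chi\mathbf z)\Big|\le C_\delta h^{-1/2}.
$$
Since $\chi\mathbf z$ vanishes on $\partial N\setminus\Sigma$, integration by parts yields
$$
\int_N\nabla\mathbf v_\varepsilon:\nabla(\chi\mathbf z)=\int_Np_\varepsilon\nabla\chi\cdot\mathbf z+\int_\Sigma(\partial_{\mathbf n}\mathbf v_\varepsilon-p_\varepsilon\mathbf n)\cdot\mathbf z\,\mathrm dS. \tag{5.3}
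$$

By (4.3), the first term on the right differs by at most $C_\delta h^{-1/2}$ from $\pi\varepsilon^{-3}A$, where
$$
A:=\int_{N\cap\{x<0\}}\nabla\chi\cdot\mathbf z=\int_{N\cap\{x=0\}}z_1\,\mathrm dS.
$$
The main duct has no side opening for $-2<x<0$, so $A$ is the flux through each of its sections there. For $-2<x<-1$, the rest of the total flux $|\omega|$ passes through the layer $\{y<h\}$. Averaging over these $x$ gives $|A|\le|\omega|+Ch^{1/2}\|\mathbf z\|\le C$.

On $\Sigma$, (4.2) and (4.4) give, for small $\sigma$,
$$
\big|\partial_{\mathbf n}\mathbf v_\varepsilon-\big(p_\varepsilon-\varepsilon^{-3}p(\mathbf x_0)\big)\mathbf n\big|\le\varepsilon^{-3}(1+C_\delta\sigma)\le2\varepsilon^{-3}.
$$
In $B=B(\varepsilon\mathbf x_0,14h^{1/3})$, the surface $\partial N$ is a graph of slope at most $1$. The scaled trace inequality, Hölder's inequality and (5.1) therefore give
$$
\int_\Sigma|\mathbf z|\,\mathrm dS\le C\int_B\big(|\nabla\mathbf z|+h^{-1/3}|\mathbf z|\big)\le Ch^{1/2}\big(\|\nabla\mathbf z\|+\|\mathbf z\|_{L^6(D)}\big)\le C.
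$$
Hence the last term of (5.3) is at most $\varepsilon^{-3}(p(\mathbf x_0)j+C)$. □

### 5.2. Flux of the pump

Fix smooth functions $\beta^\pm$ of unit mass, supported in small coordinate balls in $W^\pm$ centred at the roots.

**Lemma 5.3** (transport along a tree)**.** *For each $f\in L^2(R^\pm)$, extended by zero, there is $\mathbf b\in H^1_0(D)^3$ vanishing in $S$ with*
$$
\operatorname{div}\mathbf b=f-\Big(\int f\Big)\beta^\pm,\qquad\|\nabla\mathbf b\|\le C\|f\|.
$$

*Proof.* The Piola transform preserves the divergence as a density and changes norms by bounded factors. We may thus treat $(x,s,y)$ as Euclidean coordinates.

Let $B_Q$ be the ball of radius $r(l)/4$ about the node of a square $Q$ of side $l$. Cut the rings into boxes of width $\ell$ in $s$, so that each box has one leaf $Q$ on its upper face. The unions of a box with its ball $B_Q$ are all similar Lipschitz domains, with bounded overlap. Bogovskii's theorem replaces the restriction of $f$ to each box by $m_Q\beta_{B_Q}$, where $m_Q$ is its integral. The resulting field has gradient norm at most $C\|f\|$. At dead ends put $m_Q=0$.

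For a general square $Q$, let $X_Q$ be the union of the boxes that descend from it, and let $m_Q=\int_{X_Q}f$. Then
$$
|m_Q|\le\ell^{1/2}\,l\,\|f\|_{X_Q}.
$$
Move the mass $m_Q$ from $B_Q$ to the ball of the parent square by Lemma 2.1. The branches move horizontally by at most $3/4$ per unit height in each coordinate, and $r$ is concave. The hull of the two balls therefore lies in $T^\pm\cup R^\pm$ whenever $m_Q\ne0$. The gradient norm of this field is at most
$$
C\,l\,r(l)^{-5/2}|m_Q|\le C(\ell/l)^{1/4}\|f\|_{X_Q}.
$$
The same bound, with $l=1$, covers the passage from the top node to an equal ball at the root, and from there to $\beta^\pm$ by Bogovskii's theorem.

The supports within one generation have bounded overlap, so that generation contributes at most $C(\ell/l)^{1/4}\|f\|$. Summation over dyadic $l\ge\ell$ finishes the proof. □

**Lemma 5.4** (pumped flux)**.** *We have*
$$
\Big|j-\frac\Pi{2M}\Big|\le C\big(M^{-3/2}+h\big). \tag{5.4}
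$$

*Proof.* Let $\theta(x)$ be the continuous function that equals $1$ on the $x$-intervals of $R^+$, is affine across each gap, and vanishes elsewhere. Thus $\theta'=8/\ell$ in upstream gaps and $\theta'=-8/\ell$ in downstream gaps.

The only openings of the cavity $R^+\cup T^+\cup W^+\cup(E\setminus N)$ are the gaps and the tap. On the rest of its boundary, $\mathbf z$ vanishes or is tangential. Conservation of mass, averaged over the sections of the gaps, gives
$$
j=\int_G\theta'z_1. \tag{5.5}
$$

We now build a test field in $\mathbb V(S)$. In each gap take the Poiseuille flow
$$
\mathbf q=q\,\mathbf e_1,\qquad q=\tfrac12\theta'\,y\,(H-y)_+ .
$$
Continue each of these profiles into the two adjacent rings, cutting it off linearly in $x$ over a length $h$. The continuations occupy a volume at most $Ch^2/\ell=Ch/M$, and $|\nabla\mathbf q|\le C/M$. Therefore
$$
\|\nabla\mathbf q\|_{R^+\cup R^-}\le Ch^{1/2}M^{-3/2}.
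$$
The function $f=\operatorname{div}\mathbf q$ is supported in the rings, and
$$
\int_{R^\pm}f=\mp m,\qquad 0<m:=\int_G\theta'q\le ChM^{-2}.
$$
Lemma 5.3 provides fields $\mathbf b^\pm$ with
$$
\operatorname{div}\mathbf b^\pm=f1_{R^\pm}\pm m\beta^\pm,\qquad\|\nabla\mathbf b^\pm\|\le Ch^{1/2}M^{-3/2}.
$$

To close the circuit, fix a ball $B_*\subset W^-$ centred at $\mathbf e_1$, of radius at most $\frac12$. The hull $[\varepsilon B_+,B_*]$ lies in $N$. Indeed, segments between the two balls make angles below $\pi/4$ with $\mathbf e_1$, while the radius of $Y$ grows with slope larger than $1$ for $x\ge\delta^3$. Transport a unit mass along
$$
\beta^+\to2B_-\to\varepsilon B_-\to\varepsilon B_0\to\varepsilon B_+\to B_*\to\beta^-.
$$
Use Bogovskii's theorem in $W^\pm$ for the first and last steps, and Lemma 2.1 for the others. This gives $\mathbf b^0\in H^1_0(D)^3$, vanishing in $S$, with $\operatorname{div}\mathbf b^0=\beta^+-\beta^-$ and
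$$
\|\nabla\mathbf b^0\|\le C(\varepsilon\sigma)^{-3/2}+C_\delta\varepsilon^{-3/2}\le Ch^{-1/2}.
$$

Now $\mathbf q-\mathbf b^+-\mathbf b^-+m\mathbf b^0$ belongs to $\mathbb V(S)$ and vanishes on $\partial D$. It is $a$-orthogonal to $\mathbf z$. By (2.1), (5.1) and the preceding bounds,
$$
\Big|\int_G\partial_yq\,\partial_yz_1\Big|\le CM^{-3/2}. \tag{5.6}
$$

In a gap, $z_1=1$ at $y=0$ and $z_1=0$ at $y=H$. Hence
$$
\int_0^H\partial_yq\,\partial_yz_1\,(1-\kappa y)\,\mathrm dy=-\frac{\theta'H}2+\int_0^H\theta'z_1(1-\kappa y)\,\mathrm dy+\kappa\int_0^Hz_1\,\partial_yq\,\mathrm dy.
$$
We integrate this against $\Pi\,\mathrm ds\,\mathrm dx$. Each of the $\ell^{-1}-1$ pairs of gaps contributes $-\Pi(2h-h)/2$ to the first term, for a total of $-\Pi/(2M)+O(h)$. The second term gives $j$, by (5.5). The third is bounded by
$$
C\int_G|z_1|\le Ch\int_G|\partial_yz_1|\le Ch^{3/2}\|\nabla\mathbf z\|\le Ch.
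$$
Comparison with (5.6) proves (5.4). □

**Proposition 5.5** (drag of $S$)**.** *The parameters $M,\delta,\sigma$ can be fixed so that $F(S)\le-c/h$ for all small $h$.*

*Proof.* By Lemma 5.4 we can fix $M$, independently of $\delta$ and $\sigma$, so that $j\ge\Pi/(4M)$ for small $h$. By (4.2) we can then fix $\delta$ so that $C+p(\mathbf x_0)j\le-2$ in (5.2). Finally fix $\sigma$ as small as the preceding lemmas require. Since $\varepsilon^{-3}=\sigma^3/h$,
$$
F(S)\le-2\gamma\sigma^3h^{-1}+C_\delta h^{-1/2}\le-\gamma\sigma^3h^{-1}
$$
for small $h$. □

### 5.3. Volume, topology and smoothness

It remains to replace $S$ by a smooth ball of volume $V$. We do this with a thin, finely slit shell and some ballast.

**Lemma 5.6** (approximation by balls)**.** *For fixed $h$ there are smooth obstacles $K\subset S$, diffeomorphic to a closed ball, with $|K|=V$, $|\partial K|\le C$ and $F(K)$ arbitrarily close to $F(S)$. They satisfy $\|\mathbf z_K\|_a\le\|\mathbf z_S\|_a$.*

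*Proof.* By Vitali's covering theorem, $S_0$ contains finitely many disjoint closed balls of total volume $V$. We fix this ballast independently of all parameters.

Mollify the indicator function of $\{\mathbf x\in S:\operatorname{dist}(\mathbf x,\partial S)>2t\}$ at scale $t$. By Lemma 4.1, its gradient has $L^1$ norm at most $C$ for small $t$. The coarea formula and Sard's theorem give a smooth open superlevel set $S_t\Subset S$ with $|\partial S_t|\le C$. It contains all points of $S$ at distance more than $3t$ from $\partial S$.

Using a triangulation, choose finitely many disjoint smooth closed discs in $\partial S_t$ that omit an area less than $1/i$. Thicken them into disjoint smooth balls in $S$, away from the ballast, with total area at most $3|\partial S_t|$ and arbitrarily small volume.

Since $S$ is connected, we can join these balls and the ballast into a chain by disjoint, arbitrarily thin tubes in $S$. After rounding corners we obtain a smooth ball. A small dent in the ballast removes the excess volume. Call the result $K_{t,i}$; its area is at most $C$.

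Since $K_{t,i}\subset S$, the fields $\mathbf u_S$ and $\mathbf z_S$ are competitors for $K_{t,i}$. Its adjoint $\mathbf z_{t,i}$ therefore satisfies
$$
F(K_{t,i})=a[\mathbf u_S,\mathbf z_{t,i}],\qquad\|\mathbf z_{t,i}\|_a\le\|\mathbf z_S\|_a.
$$
As $i\to\infty$, a subsequence converges weakly in $H^1$. By compactness of the trace, the limit vanishes on $\partial S_t$. Replacing the limit by zero inside $S_t$ gives an adjoint competitor $\mathbf z_t$ for $S_t$ with $\|\mathbf z_t\|_a\le\|\mathbf z_S\|_a$. Since $\mathbf u_S=\mathbf 0$ in $S_t$, we have $F(K_{t,i})\to a[\mathbf u_S,\mathbf z_t]$ along the subsequence.

As $t\to0$, every weak limit of $\mathbf z_t$ is an adjoint competitor for $S$ whose energy does not exceed that of $\mathbf z_S$. It must equal $\mathbf z_S$. Hence $a[\mathbf u_S,\mathbf z_t]\to F(S)$. □

*Proof of Theorem 1.1*(ii). Proposition 5.5 and Lemma 5.6 give a smooth ball $K_h\in\mathcal U_h$ with $F(K_h)\le-c/h$ and $|\partial K_h|\le C$. By (5.1), $\|\mathbf z_{K_h}\|_a^2\le C/h$. Then (2.3) gives $U(K_h)\le-c$, after decreasing $c$. □

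## 6. Conclusions and further comments

- In a three-dimensional pipe, drag minimization at fixed volume has no global minimizer. Requiring smoothness and the topology of a ball does not help, and neither does a perimeter penalty or a sufficiently large perimeter bound. A minimal distance from $\partial D$ does restore a lower bound, and Theorem 1.1 gives its exact order in the wall clearance.

- These results do not conflict with [9], whose algorithm seeks local minimizers and whose experiments are planar. Theorems 1.2 and 1.3 show that, under their hypotheses, the planar and axisymmetric models cannot exhibit negative drag at all.

- We have not optimized the constants, and the bodies $K_h$ are far from convex. The sliding velocity refers to a body constrained to translate along the axis; we make no claim about the trajectory of a completely free body.

- We do not know whether every convex obstacle in a three-dimensional Poiseuille flow has positive drag. Nor do we know whether the total drag on a disconnected planar obstacle can be negative. In that case each component has its own constant $t_0$, and the proof of Theorem 1.2 does not apply.
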